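# Exact Conditions for the Strong Fermat Rule for Vector Equilibrium Problems on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong Fermat rule for vector equilibrium problems is studied on an arbitrary subset of a Banach space. A condition on the feasible set, called positive tangency, is shown to be necessary and sufficient for the rule to imply local sharp efficiency for all Fréchet differentiable bifunctions and all ordered image spaces. Even in Hilbert spaces, this condition is strictly weaker than subsmoothness and the Maurer–Zowe approximation property. The best constant in the corresponding estimate of the sharpness modulus is also determined. As an application, we treat inequality systems indexed by an infinite compact metric space that are Gâteaux differentiable, have Fréchet differentiable active components, and satisfy the Mangasarian–Fromovitz condition. On a separable space, the multiplier rule characterizes local sharp efficiency for all such systems exactly when the space has the Schur property, or the index set is countable and the space contains no copy of $c_0$.

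## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $Y$ is ordered by a closed convex pointed cone $C$, and $S\subset X$. A bifunction $F:X\times X\to Y$ defines the vector equilibrium problem (VEP)

$$\text{find }\hat x\in S\text{ with }F(\hat x,x)\notin -C\setminus\{0\}\text{ for all }x\in S. \tag{1}$$

We fix a nonisolated point $\hat x$ of $S$, write $F_{\hat x}=F(\hat x,\cdot)$, and assume $F_{\hat x}(\hat x)=0$.

**Definition 1** (see [1]). The point $\hat x$ is a *local sharp efficient solution* if, for some $\eta>0$ and some neighborhood $U$ of $\hat x$,

$$d(F_{\hat x}(x),-C)\ge\eta\|x-\hat x\|,\qquad x\in S\cap U. \tag{2}$$

Equivalently, the *sharpness modulus*

$$\kappa(F):=\liminf_{x\to\hat x,\ x\in S\setminus\{\hat x\}}\frac{d(F_{\hat x}(x),-C)}{\|x-\hat x\|}$$

is positive.

The choice $F(x,x')=f(x')-f(x)$ gives a vector optimization problem (VOP), for which this notion is due to Jiménez [2]. The choice $F(x,x')=\Phi(x)(x'-x)$, with $\Phi(x):X\to Y$ bounded and linear, gives a vector variational inequality (VVI).

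The main theorem of Li, Wang, Xu, and Wang [1, Theorem 7] concerns the *strong Fermat rule*

$$0\in\operatorname{int}\big((\nabla F_{\hat x}(\hat x))^*(C^+\cap\mathbb B_{Y^*})+N_c(S,\hat x)\big), \tag{3}$$

where $C^+$ is the positive dual cone and $N_c$ is the Clarke normal cone. For closed $S$, they prove that (3) is necessary for local sharp efficiency when $F_{\hat x}$ is strictly differentiable. They prove that it is sufficient when $S$ is convex and $F_{\hat x}$ is $C$-convex and Fréchet differentiable.

Related coderivative conditions were obtained by Zheng, Yang, and Teo [3] and by Zhu, Li, and Xue [4]. In finite dimensions, sufficient conditions in terms of tangent cones and Fréchet normals need no convexity; see Cibulka, Dontchev, and Kruger [5, Section 5] and Uderzo [6]. Domínguez Corella [7] characterizes global sharp minimizers in normed spaces by their invariance under linear perturbations.

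In infinite dimensions, the usual substitute for convexity is approximation by a cone $Q$:

$$d(x-\hat x,Q)=o(\|x-\hat x\|)\qquad(x\to\hat x,\ x\in S). \tag{4}$$

This is the hypothesis of Maurer and Zowe [8]; see also Shapiro [9]. For subsmooth sets [10], it holds with $Q$ equal to the Clarke tangent cone. The closest earlier results known to us are those of Zheng and Ng. They treat strong metric subregularity under L-subsmoothness [11], and sharp minima of infinite programs whose constraints are subsmooth uniformly in the index [12].

In this paper, we find the exact hypothesis on $S$ for problems with Fréchet differentiable $F_{\hat x}$. The rule is sufficient for all such problems if and only if *nonnegative combinations* of feasible directions approach the tangent cone; the directions themselves need not do so (Theorem 7). The same theorem gives the best constant in the estimate of $\kappa(F)$. Theorem 9 settles sufficiency for an arbitrary cone in place of $N_c$.

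We then show that the new condition holds in cases where (4) fails. If $X$ has no complemented copy of $c_0$, it holds whenever the normal cone consists of Fréchet normals and is generated, in a precise sense, by a countable weak* compact set (Theorem 13). Section 4 derives a multiplier rule for countable compact systems of inequalities without any equi-differentiability assumption, and shows that its restrictions are optimal for separable spaces.

The "only if" statements quantify over all ordered spaces $(Y,C)$. For one fixed $(Y,C)$, weaker hypotheses may suffice.

## 2. Notations and Preliminaries

We write $\mathbb B_X$ for the closed unit ball of $X$. For $M\subset X$, we put
$$M^\circ=\{x^*\in X^*:\langle x^*,x\rangle\le0\text{ for all }x\in M\}.$$
Cones contain the origin but need not be convex or closed. The set of finite nonnegative combinations of a sequence $(u_n)$ is $\operatorname{cone}\{u_n\}$. For a convex cone $D$, we use the standard formula

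$$d(v,D)=\max\{\langle x^*,v\rangle:x^*\in D^\circ\cap\mathbb B_{X^*}\}. \tag{5}$$

A *direction sequence* is a sequence $u_n=(x_n-\hat x)/\|x_n-\hat x\|$ with $x_n\in S\setminus\{\hat x\}$ and $x_n\to\hat x$. Its subsequences are again direction sequences. The contingent cone $T=T(S,\hat x)$ consists of $0$ and the positive multiples of norm limits of direction sequences. The Fréchet normal cone is

$$\widehat N=\{x^*:\limsup_n\langle x^*,u_n\rangle\le0\text{ for every direction sequence }(u_n)\}.$$

It is convex and norm closed. The Clarke tangent cone $T_c$ is a closed convex subcone of $T$, and $\widehat N\subset T^\circ\subset T_c^\circ=N_c$.

A *differentiable problem* is a triple $(Y,C,F)$ for which $F_{\hat x}$ vanishes at $\hat x$ and has a Fréchet derivative $A$ there. It is *linear* if $F(x,x')=A(x'-x)$; a linear problem is both a VOP and a VVI. We put

$$K_F=A^*(C^+\cap\mathbb B_{Y^*}),\qquad p_F(v)=d(Av,-C)=\max_{x^*\in K_F}\langle x^*,v\rangle. \tag{6}$$

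The set $K_F$ is convex, weak* compact, and contains $0$. The function $p_F$ is sublinear and $\|A\|$-Lipschitz. By differentiability,

$$\kappa(F)=\inf\{\liminf_n p_F(u_n):(u_n)\text{ is a direction sequence}\}. \tag{7}$$

In particular, $\kappa(F)=0$ if and only if $p_F(u_n)\to0$ along some direction sequence.

We also need an elementary symmetry. If $D$ and $Q$ are cones and $\delta>0$, then

$$d(w,Q)\ge\delta\|w\|\ \ (w\in D)\quad\Longrightarrow\quad d(v,D)\ge\frac{\delta}{1+\delta}\|v\|\ \ (v\in Q). \tag{8}$$

Indeed, $\|v\|\le\|w\|+\|v-w\|\le(\delta^{-1}+1)\|v-w\|$.

**Proposition 2.** *Let $K\subset X^*$ be nonempty, convex, and weak\* compact, with support function $p$ on $X$. Let $P\subset X$ be a closed convex cone and $\eta\ge0$. Then $\eta\mathbb B_{X^*}\subset K+P^\circ$ if and only if $p(v)\ge\eta\|v\|$ for all $v\in P$.*

*Proof.* The set $K+P^\circ$ is convex and weak* closed. Its support function equals $p$ on $P$ and $+\infty$ outside $P$. The separation theorem gives the assertion. ∎

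**Proposition 3.** *Every convex weak\* compact set $K\ni0$ equals $K_F$ for some linear problem. Equivalently, every continuous sublinear function $p\ge0$ equals $p_F$ for some linear problem.*

*Proof.* Let $Y=\ell^\infty(K)$, let $C$ be the cone of nonnegative functions, and let $Av=(\langle x^*,v\rangle)_{x^*\in K}$. Since $0\in K$, the function $d(Av,-C)$ is the support function of $K$. Hence $K_F=K$. ∎

The next proposition collects classical facts; see [13, Chapters 1 and 2].

**Proposition 4.**

(i) *Every weakly null sequence of unit vectors has a basic subsequence with basis constant at most $2$. The coordinate functionals of this subsequence, and of each of its normalized block sequences, have norm at most $4$.*

(ii) *Suppose that $X$ contains no complemented copy of $c_0$ and that $Z$ is a separable Banach space. For all bounded operators $V:c_0\to X$ and $G:X\to Z$, the operator $GV$ is compact.*

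*Proof.* Part (i) is the Bessaga–Pełczyński selection principle. For (ii), a noncompact operator on $c_0$ is an isomorphism on some subspace $E$ isomorphic to $c_0$. If this happens for $GV$, Sobczyk's theorem gives a projection $\Pi$ of $Z$ onto $GV(E)$. Then $V(GV|_E)^{-1}\Pi G$ projects $X$ onto $V(E)$, a copy of $c_0$. This is a contradiction. ∎

**Proposition 5.** *Let $\|u_n\|=1$, $0\le\varepsilon_n\to0$, and $\varepsilon>0$. Then there is $z^*\in\varepsilon\mathbb B_{X^*}$ such that $\langle z^*,u_n\rangle\ge\varepsilon_n$ along a subsequence.*

*Proof.* If $(u_n)$ is not weakly null, some unit functional $x^*$ satisfies $\langle x^*,u_n\rangle\ge\delta>0$ along a subsequence. Take $z^*=\varepsilon x^*$ and discard finitely many terms.

Otherwise, pass to a subsequence as in Proposition 4(i) with $\sum\varepsilon_n\le\varepsilon/4$. Extend its coordinate functionals $u_n^*$ to $X$ without increasing their norms, and take $z^*=\sum\varepsilon_nu_n^*$. ∎

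## 3. Optimality Conditions

**Definition 6.** Let $Q\subset X$ be a cone. The *gap* of a direction sequence $(u_n)$ from $Q$ is

$$\inf\{d(w,Q):w\in\operatorname{cone}\{u_n\},\ \|w\|=1\}. \tag{9}$$

The set $S$ is *positively tangent* to $Q$ at $\hat x$ if every direction sequence has gap zero. We also define

$$\beta(Q)=\inf_{(u_n)}\ \inf_{\varepsilon>0}\ \sup\{\|w\|:w\in\operatorname{co}(\{0\}\cup\{u_n\}),\ d(w,Q)\le\varepsilon\}\in[0,1], \tag{10}$$

where the first infimum is taken over all direction sequences.

Condition (4) says that $d(u_n,Q)\to0$ for every direction sequence. It therefore implies both positive tangency and $\beta(Q)=1$.

To allow nonconvex tangent cones, we state the rule for a nonempty family $\mathcal P$ of closed convex cones in $X$, with union $Q$:

$$0\in\operatorname{int}\bigcap_{P\in\mathcal P}(K_F+P^\circ). \tag{11}$$

The family $\mathcal P=\{T_c\}$ gives (3). Let $r(F)$ be the supremum of the radii of the balls centered at $0$ and contained in this intersection. Thus (11) means $r(F)>0$. By Proposition 2, with $\inf\emptyset=+\infty$,

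$$r(F)=\inf\{p_F(v):v\in Q,\ \|v\|=1\}. \tag{12}$$

**Theorem 7** (strong Fermat rule). *Let $\hat x$ be a nonisolated point of an arbitrary set $S\subset X$, and let $\mathcal P$ and $Q$ be as above.*

(i) *Local sharp efficiency of $\hat x$ implies (11) for every differentiable problem if and only if $Q\subset T$. In that case, $\kappa(F)\le r(F)$.*

(ii) *Condition (11) implies local sharp efficiency of $\hat x$ for every differentiable problem if and only if $S$ is positively tangent to $Q$ at $\hat x$.*

(iii) *If $Q\ne\{0\}$, then $\beta(Q)$ is the largest constant $c$ such that $\kappa(F)\ge c\,r(F)$ for every differentiable problem.*

*All three assertions remain true with "linear" in place of "differentiable."*

*Proof.* (i) If $Q\subset T$, every unit vector of $Q$ is the limit of a direction sequence. Hence (7) and (12) give $\kappa(F)\le r(F)$.

Conversely, let $v\in Q\setminus T$ with $\|v\|=1$. By Proposition 3, choose a linear problem with $p_F=d(\cdot,\mathbb R_+v)$. Then $r(F)=0$. A direction sequence with $p_F(u_n)\to0$ would converge to $v$, which is impossible. Thus $\kappa(F)>0$.

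(ii) Suppose that (11) holds and $\kappa(F)=0$. Choose $\eta>0$ with $p_F\ge\eta\|\cdot\|$ on $Q$, and a direction sequence with $p_F(u_n)\to0$. By Proposition 5, after passing to a subsequence there is $z^*$ such that

$$\|z^*\|\le\eta/2,\qquad \langle z^*,u_n\rangle\ge p_F(u_n)\quad\text{for all }n.$$

By sublinearity, every unit vector $w\in\operatorname{cone}\{u_n\}$ satisfies $p_F(w)\le\langle z^*,w\rangle\le\eta/2$. For such $w$ and any $v\in Q$,

$$\eta(1-\|v-w\|)\le\eta\|v\|\le p_F(v)\le\eta/2+\|A\|\,\|v-w\|.$$

The gap of the subsequence is therefore at least $\eta/(2\eta+2\|A\|)$. So $S$ is not positively tangent to $Q$.

Conversely, suppose that a direction sequence $(u_n)$ has gap $\delta>0$. Choose a linear problem with $p_F=d(\cdot,\operatorname{cone}\{u_n\})$. Then $p_F(u_n)=0$, so $\kappa(F)=0$. On the other hand, (8) and (12) give $r(F)\ge\delta/(1+\delta)$.

(iii) Write $\beta=\beta(Q)$, and note that $r(F)$ is finite. Given $\varepsilon>0$, choose a direction sequence with $p_F(u_n)\le\kappa(F)+\varepsilon$ for all $n$. The same bound holds on $D=\operatorname{co}(\{0\}\cup\{u_n\})$. By (10), there are $w\in D$ and $v\in Q$ with $\|w\|\ge\beta-\varepsilon$ and $\|v-w\|\le2\varepsilon$. Hence

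$$(\beta-3\varepsilon)\,r(F)\le p_F(v)\le\kappa(F)+\varepsilon+2\varepsilon\|A\|.$$

Letting $\varepsilon\to0$ gives $\kappa(F)\ge\beta\,r(F)$.

Now let $c>b>\beta$. By (10), there are a direction sequence, with associated set $D$ as above, and $\varepsilon\in(0,c-b)$ such that

$$w\in D,\ d(w,Q)\le\varepsilon\quad\Longrightarrow\quad\|w\|\le b.$$

Choose a linear problem for which $p_F$ is the Minkowski gauge of $D+\varepsilon\mathbb B_X$. Since $p_F(u_n)\le1$, we have $\kappa(F)\le1$.

If $v\in Q$ and $p_F(v)<1$, then $\|v-w\|\le\varepsilon$ for some $w\in D$. This gives $\|w\|\le b$ and $\|v\|\le b+\varepsilon$. By homogeneity, $r(F)\ge1/(b+\varepsilon)$. Therefore $c\,r(F)>1\ge\kappa(F)$. ∎

**Remark 8.** (i) Taking $\mathcal P=\{T_c\}$ in Theorem 7(i) gives [1, Theorem 7(i)] without closedness of $S$ or strict differentiability. Taking all rays of $T$ gives the strongest necessary condition of the form (11). In the primal form (12), this necessary condition is classical.

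(ii) If $S$ is convex, then $S-\hat x\subset T=T_c$, so $\kappa(F)=r(F)$ for $\mathcal P=\{T_c\}$. If $F_{\hat x}$ is also $C$-convex on $S$, then $d(F_{\hat x}(\cdot),-C)$ is convex on $S$. Inequality (2) then holds on all of $S$ with $\eta=\kappa(F)$. This recovers [1, Theorem 7(ii)], with the best constant.

(iii) For a nondifferentiable bifunction, put $E=\{(x,y):x\in S,\ y\in F_{\hat x}(x)+C\}$. Definition 1 is equivalent to local sharp efficiency of $(\hat x,0)$ on $E$ for the linear problem given by $(x,y)\mapsto y$ and the cone $\{0\}$. The "if" parts of Theorem 7 therefore apply, with the hypotheses imposed on $E$.

The Mordukhovich normal cone need not be convex, and the Fréchet normal cone need not be weak* closed. The next theorem covers both. It also shows that, once the cone consists of Fréchet normals, weakly null directions are the only obstruction.

**Theorem 9.** *Let $N\subset X^*$ be any cone. The condition*

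$$0\in\operatorname{int}(K_F+N) \tag{13}$$

*implies local sharp efficiency of $\hat x$ for every differentiable problem if and only if both of the following hold:*

(a) *$N\subset\widehat N$;*

(b) *$0\notin\operatorname{int}\big((\{u_n\}^\circ\cap\mathbb B_{X^*})+N\big)$ for every weakly null direction sequence $(u_n)$.*

*If $N=P^\circ$ for a closed convex cone $P$, then (b) means that every weakly null direction sequence has gap zero from $P$.*

*Proof.* Suppose that $x^*\in N\setminus\widehat N$. Some direction sequence satisfies $\langle x^*,u_n\rangle\ge\delta>0$ for all $n$. The set

$$K=\{u_n\}^\circ\cap(\|x^*\|+\delta)\mathbb B_{X^*}$$

contains $-x^*+\delta\mathbb B_{X^*}$. A linear problem with $K_F=K$ therefore satisfies (13). But $p_F(u_n)=0$, so $\kappa(F)=0$. If (b) fails, the same conclusion follows with $K=\{u_n\}^\circ\cap\mathbb B_{X^*}$.

Conversely, assume (a) and (b). Suppose that $\eta\mathbb B_{X^*}\subset K_F+N$ with $\eta>0$, and that $p_F(u_n)\to0$ along a direction sequence. By (a) and (6), $\limsup_n\langle x^*,u_n\rangle\le0$ for every $x^*\in\eta\mathbb B_{X^*}$. Thus $(u_n)$ is weakly null.

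Pass to a subsequence and choose $z^*$ as in the proof of Theorem 7(ii). With $R=\|A\|+\eta$, we obtain

$$K_F-z^*\subset\{u_n\}^\circ\cap R\,\mathbb B_{X^*},\qquad \tfrac\eta2\mathbb B_{X^*}\subset(K_F-z^*)+N.$$

Dividing by $R$ contradicts (b).

Finally, let $N=P^\circ$. By (5) and Proposition 2, the interior in (b) contains $0$ exactly when $d(v,\operatorname{cone}\{u_n\})\ge\eta\|v\|$ on $P$ for some $\eta>0$. By (8), applied in both directions, this is equivalent to a positive gap. ∎

Recall that $X$ has the *Schur property* if every weakly null sequence is norm null. Finite-dimensional spaces and $\ell^1$ are examples.

**Corollary 10.**

(i) *Condition (3) is equivalent to local sharp efficiency for every differentiable problem if and only if $N_c=\widehat N$ and every weakly null direction sequence has gap zero from $T_c$.*

(ii) *If some cone $N$ makes (13) equivalent to local sharp efficiency for every differentiable problem, then $T$ is convex. If this $N$ is convex and weak\* closed, then $N=\widehat N=T^\circ$.*

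(iii) *Condition (13) with $N=\widehat N$ implies local sharp efficiency for all $S$, $\hat x$, and differentiable problems if and only if $X$ has the Schur property.*

*Proof.* Part (i) follows from Theorems 7(i) and 9.

For (ii), Theorem 9 gives $N\subset\widehat N\subset T^\circ$. The rule with $T^\circ$ in place of $N$ is then also necessary. Theorem 7(i), applied to the closed convex hull of $T$, shows that this hull lies in $T$. If $N=P^\circ$ for a closed convex cone $P$, the same theorem gives $P\subset T$, whence $T^\circ\subset N$.

For (iii), a Schur space has no weakly null direction sequences, so Theorem 9 applies. In any other space, take weakly null unit vectors $u_n$, put $S=\{0\}\cup\{u_n/n:n\ge1\}$, and let $\hat x=0$. Then $\widehat N=X^*$, so $F=0$ satisfies (13), although $\kappa(F)=0$. ∎

In uniformly convex spaces, the classical hypothesis (4) is exactly what an exact formula for the modulus requires.

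**Proposition 11.** *Let $X$ be uniformly convex and $\{0\}\ne Q\subset T$. Then $\kappa(F)=r(F)$ for every differentiable problem if and only if (4) holds.*

*Proof.* By Theorem 7, it suffices to show that $\beta(Q)<1$ when (4) fails. Choose a direction sequence with $d(u_n,Q)\ge\delta>0$ for all $n$. By uniform convexity, there is $\gamma\in(0,1)$ such that $\|a-b\|\le\delta/2$ whenever $a,b\in\mathbb B_X$ and $\|a+b\|\ge2-2\gamma$.

Let $w\in\operatorname{co}(\{0\}\cup\{u_n\})$ with $\|w\|\ge1-\gamma$. A unit functional norming $w$ takes a value at least $\|w\|$ at some $u_n$. Hence $\|w-u_n\|\le\delta/2$, and $d(w,Q)\ge\delta/2$. It follows that $\beta(Q)\le1-\gamma$. ∎

Sharp efficiency itself requires much less. The following lemma adapts the gliding-hump idea behind the theorem of Pełczyński and Semadeni [14] on copies of $c_0$ in $C(I)$. Here all coefficients must be kept nonnegative.

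**Lemma 12.** *Suppose that $X$ contains no complemented copy of $c_0$. Let $I$ be a countable compact metric space, $G:X\to C(I)$ a bounded operator, and $(u_n)$ a weakly null sequence of unit vectors. Then*

$$\inf\{\|Gw\|:w\in\operatorname{cone}\{u_n\},\ \|w\|=1\}=0.$$

*Proof.* By a diagonal argument, we may assume that $\sum_n|Gu_n(t)|<\infty$ for every $t\in I$, and that $(u_n)$ is as in Proposition 4(i). Write $\|\cdot\|_H$ for the supremum over $H\subset I$.

In this proof, a *block sequence* of $(w_j)$ is a sequence of unit vectors $z_k=\sum_{j\in J_k}b_jw_j$, where $b_j\ge0$ and $J_1<J_2<\cdots$ are finite sets. Call a compact set $H\subset I$ *small* if every block sequence of $(u_n)$ has a further block sequence $(z_k)$ with $\|Gz_k\|_H\to0$. It suffices to show that $I$ is small.

*Step 1: elementary properties.* Let $(w_j)$ be a block sequence of $(u_n)$ with $\sum_j\|Gw_j\|_H<\infty$. The coefficients of any further block sequence $(z_k)$ are at most $4$, so $\|Gz_k\|_H\to0$. Applied to $(u_n)$ itself, this shows that singletons are small.

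The union of two small sets is small. Indeed, first choose a block sequence for the first set, then pass to a subsequence with summable suprema on that set, and then choose a further block sequence for the second set. Compact subsets of small sets are clearly small.

Let $I'$ be the closed set of points that have no small neighborhood. By compactness, every compact subset of $I\setminus I'$ is small. We show that $I'$ is empty.

Suppose otherwise. By Baire's theorem, $I'$ has an isolated point $t_0$. Choose a compact neighborhood $H$ of $t_0$ with $H\cap I'=\{t_0\}$. We will prove that $H$ is small, which is a contradiction.

*Step 2: almost disjoint blocks.* Fix a block sequence $(w_j)$ of $(u_n)$. We construct a further block sequence $(z_k)$ such that $\|Gz_k\|_{H_k}<2^{-k}$, where

$$H_k=\{t_0\}\cup\bigcup_{i<k}\{t\in H:|Gz_i(t)|\ge2^{-i}\}.$$

Suppose that $z_1,\dots,z_{k-1}$ have been chosen. Each set in the last union is a compact subset of $H\setminus\{t_0\}$, so $H_k$ is small. We can therefore take $z_k$ to be a sufficiently late term of a suitable block sequence of $(w_j)$.

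For each $t\in H$, the inequality $|Gz_k(t)|\ge2^{-k}$ holds for at most one $k$. Hence

$$\sum_k|Gz_k(t)|\le\|G\|+1,\qquad t\in H.$$

*Step 3: two cases.* Suppose first that the sums $\sum_{k\in J}z_k$ over finite sets $J$ are unbounded in $X$. Choose $J_1<J_2<\cdots$ for which their norms tend to infinity. After normalization, these sums form a block sequence of $(w_j)$ whose images under $G$ tend to zero uniformly on $H$.

Suppose next that these sums are bounded by $M$. Then $\|\sum\lambda_kz_k\|\le2M\max|\lambda_k|$ for all finitely supported real sequences $(\lambda_k)$. Thus $Ve_k=z_k$ defines a bounded operator $V:c_0\to X$. By Proposition 4(ii), $GV$ is compact. Since $(e_k)$ is weakly null, $\|Gz_k\|\to0$.

In both cases the required block sequence exists, so $H$ is small. ∎

**Theorem 13.** *Suppose that $X$ contains no complemented copy of $c_0$, as is the case for every reflexive space. Let $P$ be a closed convex cone with $P^\circ\subset\widehat N$. Assume that $P^\circ\cap\mathbb B_{X^*}$ lies in the weak\* closed convex hull of a countable weak\* compact set $\Gamma$.*

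*Then $S$ is positively tangent to $P$ at $\hat x$. If also $P\subset T$, then, for every differentiable problem, $\hat x$ is a local sharp efficient solution if and only if $0\in\operatorname{int}(K_F+P^\circ)$.*

*Proof.* A countable compact Hausdorff space is metrizable. Define $G:X\to C(\Gamma)$ by $Gx(\gamma)=\langle\gamma,x\rangle$. By (5), $d(x,P)\le\|Gx\|$. Lemma 12 shows that every weakly null direction sequence has gap zero from $P$.

Theorem 9 now gives sufficiency of the rule, and Theorem 7(ii) gives positive tangency. The last assertion follows from Theorem 7(i). ∎

**Example 14.** In the Hilbert space $X=\mathbb R\times\ell^2$, let $\hat x=0$ and put

$$h_n(\tau)=\min\{|\tau|,|\tau-1/n|\},$$

$$S=\{(s,x):s\ge h_n(x_n)\text{ for all }n\},\qquad P=\{(s,x):s\ge\|x\|_\infty\}.$$

Each $h_n$ is $1$-Lipschitz. Hence $S$ is closed and $S+P\subset S$, which gives $P\subset T_c$.

Since $h_n(\tau)=|\tau|$ near $0$, the vectors $(-1,\pm e_n)$ belong to $\widehat N$. The closed convex cone they generate is

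$$P^\circ=\{(-\lambda,y):\|y\|_1\le\lambda\}.$$

Consequently, $T_c=T=P$ and $N_c=\widehat N=P^\circ$. Theorem 13 applies with $\Gamma=\{0,(-1,0)\}\cup\{(-1,\pm e_n):n\ge1\}$. Thus (3) characterizes local sharp efficiency on $S$ for every differentiable problem.

However, $(0,e_n/n)\in S$ and $d((0,e_n),P)\ge1/\sqrt2$. So (4) fails for every cone $Q\subset T$, and $S$ is not subsmooth at $0$.

Moreover, every $w=(0,a)$ in the convex hull of $0$ and the vectors $(0,e_n)$ satisfies

$$\|w\|^2\le\|a\|_\infty\le\sqrt2\,d(w,P).$$

Hence $\beta(P)=0$. The rule is a characterization on this set even though no estimate $\kappa(F)\ge c\,r(F)$ with $c>0$ holds for all differentiable problems.

## 4. Applications

The results of Section 3 apply to a VOP with $A=\nabla f(\hat x)$ and to a VVI with $A=\Phi(\hat x)$. All counterexamples constructed there are linear. The conditions on $S$ therefore remain necessary within each of these two classes.

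We now consider feasible sets given by infinitely many inequalities. Let $I$ be a compact metric space and $g:X\to C(I)$. Write $g_t(x)=g(x)(t)$ and put

$$S=\{x:g_t(x)\le0\text{ for all }t\in I\},\qquad I_0=\{t\in I:g_t(\hat x)=0\}.$$

We call the system *admissible* at $\hat x\in S$ if $I_0\neq\emptyset$ and the following conditions hold:

- The map $g$ has a bounded linear Gâteaux derivative $G:X\to C(I)$ at $\hat x$.
- Each $g_t$ with $t\in I_0$ is Fréchet differentiable at $\hat x$.
- Some $\bar v\in X$ satisfies $G\bar v\le-1$ on $I_0$ (the Mangasarian–Fromovitz condition).

No uniformity in $t$ is required in the second condition. Let $M_+(I_0)$ denote the finite nonnegative Borel measures on $I_0$. The multiplier form of the rule is

$$0\in\operatorname{int}\big(K_F+\{G^*\mu:\mu\in M_+(I_0)\}\big). \tag{14}$$

**Theorem 15.** *Consider a differentiable problem whose constraint system is admissible at $\hat x$.*

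(i) *If $\hat x$ is a local sharp efficient solution, then (14) holds.*

(ii) *Suppose that $X$ has the Schur property, or that $I_0$ is countable and $X$ contains no complemented copy of $c_0$. Then (14) implies that $\hat x$ is a local sharp efficient solution.*

*Proof.* Put $P=\{v:Gv\le0\text{ on }I_0\}$ and $\Lambda=G^*M_+(I_0)$. The image under $G^*$ of the probability measures on $I_0$ is convex and weak* compact. It omits $0$, because each of its elements is at most $-1$ at $\bar v$. The cone $\Lambda$ that it generates is therefore weak* closed, and the bipolar theorem gives $\Lambda=P^\circ$.

(i) Let $Gv<0$ on $I_0$. Then $Gv$ has a negative upper bound on an open neighborhood of $I_0$, and $g(\hat x)$ has a negative upper bound outside that neighborhood. Since

$$g(\hat x+sv)=g(\hat x)+sGv+o(s)\quad\text{in }C(I),$$

we have $\hat x+sv\in S$ for small $s>0$. In particular, $\hat x$ is not isolated. Adding small positive multiples of $\bar v$ shows that such vectors $v$ are dense in $P$. Hence $P\subset T$, and Theorem 7(i) applies.

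(ii) Let $(u_n)$ be a direction sequence. Fréchet differentiability of the active components gives $\limsup_nGu_n(t)\le0$ for every $t\in I_0$. These functions are uniformly bounded, so Fatou's lemma gives

$$\limsup_n\langle G^*\mu,u_n\rangle\le0,\qquad\mu\in M_+(I_0).$$

Thus $P^\circ\subset\widehat N$. In the Schur case, Theorem 9 completes the proof.

In the other case, $\|G^*\mu\|\le1$ implies $\mu(I_0)\le-\langle G^*\mu,\bar v\rangle\le\|\bar v\|$. Therefore Theorem 13 applies with

$$\Gamma=\{0\}\cup\{\|\bar v\|\,G^*\delta_t:t\in I_0\},$$

where $\delta_t$ is the unit mass at $t$. ∎

The restrictions in (ii) cannot be dropped. The construction below places bumps along a weakly null sequence, a familiar device for separating notions of differentiability; compare [15].

**Theorem 16.** *Let $I$ be an infinite compact metric space. Assume one of the following:*

(a) *$X$ contains a complemented copy of $c_0$;*

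(b) *$X$ is separable and fails the Schur property, and $I$ is uncountable.*

*Then there are a Lipschitz map $g:X\to C(I)$, admissible at $\hat x=0$, and a linear problem for which (14) holds but $0$ is not a local sharp efficient solution.*

*Proof.* *Step 1.* We find a bounded operator $G_1:X\to C(I)$, a weakly null basic sequence of unit vectors $(u_n)_{n\ge0}$, and $\delta>0$ such that

$$\max_I G_1w\ge\delta\|w\|,\qquad w\in\operatorname{cone}\{u_n\}. \tag{15}$$

In case (a), choose unit vectors $u_n$ equivalent to the unit vector basis of $c_0$, together with a bounded operator $W:X\to c_0$ satisfying $Wu_n=e_n$. Choose disjointly supported nonnegative functions $f_n\in C(I)$ of norm one, and put $G_1x=\sum_n(Wx)_nf_n$. For $w=\sum a_nu_n$ with $a_n\ge0$, we have $\max_IG_1w=\max_na_n$. This gives (15).

In case (b), $I$ contains a Cantor set. The Cantor set maps continuously onto the compact metrizable space $(\mathbb B_{X^*},w^*)$. By Dugundji's extension theorem [16], this map extends to a continuous surjection $\varphi:I\to(\mathbb B_{X^*},w^*)$. Put $G_1x(t)=\langle\varphi(t),x\rangle$. Then $\max_IG_1x=\|x\|$, so any weakly null basic sequence of unit vectors satisfies (15).

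*Step 2.* Choose $e^*\in X^*$ with $\langle e^*,u_0\rangle=1$ and $\langle e^*,u_n\rangle=0$ for $n\ge1$. Set

$$Gx=G_1x-(\|G_1\|+1)\langle e^*,x\rangle\mathbf 1.$$

Then $Gu_0\le-1$, and (15) holds for $G$ on $\operatorname{cone}\{u_n:n\ge1\}$. For $n\ge1$, put

$$x_n=4^{-n}u_n,\qquad\psi_n(x)=\max\{0,\,1-3\cdot4^n\|x-x_n\|\},$$

and define

$$g(x)=Gx-\sum_{n\ge1}\psi_n(x)\,Gx_n.$$

The supports of the $\psi_n$ are pairwise disjoint balls, and each summand is $3\|G\|$-Lipschitz. Hence $g$ is Lipschitz. Also $g(0)=0$ and $g(x_n)=0$, so $I_0=I$ and $x_n\in S$.

On the support of $\psi_n$,

$$|g_t(x)-Gx(t)|\le\tfrac32|Gu_n(t)|\,\|x\|.$$

Outside these supports, the difference vanishes. Since $Gu_n(t)\to0$, every $g_t$ is Fréchet differentiable at $0$.

Each ray from $0$ meets only finitely many supports. Otherwise, there would be a unit vector $v$ and numbers $s_n\ge0$ with $\|u_n-s_nv\|\le1/3$ for infinitely many $n$. This forces $s_n\ge2/3$. Applying a unit functional that norms $v$ gives $\limsup s_n\le1/3$, a contradiction. Thus $g(sv)=sGv$ for every $v$ and all sufficiently small $|s|$. So $G$ is the Gâteaux derivative of $g$ at $0$, and the system is admissible.

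*Step 3.* Let $P=\{v:Gv\le0\}$. For $w\in\operatorname{cone}\{u_n:n\ge1\}$ and $v\in P$,

$$\|G\|\,\|w-v\|\ge\max_I(Gw-Gv)\ge\delta\|w\|.$$

The direction sequence $(u_n)_{n\ge1}$ therefore has a positive gap from $P$. Since $P^\circ=G^*M_+(I)$, Theorem 7(ii) supplies the required linear problem. ∎

By Sobczyk's theorem, every copy of $c_0$ in a separable space is complemented. Theorems 15 and 16 therefore give the following classification.

**Corollary 17.** *Let $X$ be a separable Banach space and $I$ an infinite compact metric space. The following assertions are equivalent:*

(i) *For every admissible system indexed by $I$ and every differentiable problem, local sharp efficiency is equivalent to (14).*

(ii) *Assertion (i) holds for VOPs.*

(iii) *Assertion (i) holds for VVIs.*

(iv) *Either $X$ has the Schur property, or $I$ is countable and $X$ contains no copy of $c_0$.*
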